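# A SHORT PROOF OF SCREENING CONSISTENCY FOR POSTERIOR MEAN SCREENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Posterior mean screening (PMS) ranks the predictors of an ultrahigh-dimensional linear model by their posterior means under a normal prior. We give an elementary proof of its screening consistency, the main theorem of He and Kang (2022). The proof bounds the estimation error directly, using the Cauchy–Schwarz inequality and one moment of a beta distribution. It allows any ridge parameter, drops two conditions on the prior covariance, and improves the failure probability. The printed statement needs correction, because its threshold can exceed the signal and its exponents are unrestricted. We give counterexamples, and prove one corrected version with the printed threshold and another with the printed signal strength.

*Key words and phrases:* Linear regression, posterior mean screening, ridge regression, screening consistency.

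## 1. Introduction

When predictors greatly outnumber observations, it is common to discard most of them by a fast screening step before fitting a model. Such a step is consistent if, with probability tending to one, a threshold separates the statistics of the active predictors from those of the inactive ones.

Fan and Lv (2008) introduced screening by marginal correlations. Wang and Leng (2016) proposed the high-dimensional ordinary least-squares projection (HOLP), which does not require active predictors to be marginally correlated with the response. Barut, Fan and Verhasselt (2016) and Zhang, Jiang and Lan (2019) used prior knowledge by conditioning on predictors known to be active. He and Kang (2022) instead encoded such knowledge in a normal prior, and their Theorem 1 asserts that the resulting posterior mean screening (PMS) is consistent.

The theory of HOLP, on which their conditions are modeled, rests on the diagonal dominance of a random projection. Its off-diagonal entries are controlled through the matrix angular central Gaussian distribution on a Stiefel manifold (Wang, Leng and Dunson (2015)). Ridge versions assume an upper bound on the ridge parameter (Wang and Leng (2016)) and use series expansions (Wang et al. (2025)).

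In this work, we show that PMS needs none of these tools. Its conditions place the prior mean close to the true coefficients, so it is enough to show that the data move the prior mean very little. This follows from an upper bound on one nonnegative quadratic form at $p+1$ fixed vectors.

Two qualifications apply. First, the theorem is false as printed, so we prove corrected versions and show why corrections are needed. Second, He and Kang defer their proof and Conditions A1–A3 to a supplement that we have not seen. They describe these conditions as similar to those of Wang and Leng (2016), and we state ours accordingly. Our comparisons of hypotheses refer to their main text.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 is a brief discussion. Complete proofs follow in the Supplementary Material.

## 2. Posterior Mean Variable Screening

### 2.1. Notation and model specification

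We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, and $e_j$ for the $j$th coordinate vector. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $\mathrm{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$.

The model is
$$Y=X\beta+\epsilon,$$
where $X$ is an $n\times p$ matrix of rank $n<p$. Its rows are i.i.d. with mean zero and a positive-definite covariance matrix $\Sigma$ having unit diagonal, so $\|\Sigma\|\ge1$. Put $Z=X\Sigma^{-1/2}$. The active set $\mathcal M_0=\{j:\beta_j\ne0\}$ satisfies $0<|\mathcal M_0|<p$, and $\beta_{\min}=\min_{j\in\mathcal M_0}|\beta_j|$.

### 2.2. PMS statistics

Fix a prior mean $\mu\in\mathbb R^p$, a positive-definite matrix $\Lambda=(\lambda_{ij})$, and a ridge parameter $\theta\ge0$. These are nonrandom and may depend on $n$. The PMS statistic is
$$\hat\beta=\mu+\Lambda X^{\rm T}\Omega(Y-X\mu),\qquad \Omega=(X\Lambda X^{\rm T}+\theta I_n)^{-1}.$$
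Define
$$d=\Lambda^{-1}(\mu-\beta),\qquad G=\Lambda X^{\rm T}\Omega X\Lambda,\qquad \kappa=\mathrm{cond}(\Sigma)\,\mathrm{cond}(\Lambda).$$
Since $Y-X\mu=\epsilon-X\Lambda d$, we have
$$\hat\beta-\beta=\Lambda d-Gd+\Lambda X^{\rm T}\Omega\epsilon. \tag{2.1}$$

### 2.3. Screening consistency

Conditions A1 and A2 are those of Wang and Leng (2016). Condition A3 keeps only the noise and conditioning parts of their third condition, and extends the latter to $\Lambda$.

*A*1. The rows of $Z$ are spherically symmetric. For some $c_1>1$ and $C_1>0$, the event $\mathcal E=\{c_1^{-1}pI_n\preceq ZZ^{\rm T}\preceq c_1pI_n\}$ has probability at least $1-e^{-C_1n}$.

*A*2. The errors are independent of $X$, have standard deviation $\sigma$, and satisfy $P(|u^{\rm T}\epsilon|>\sigma t)\le e^{1-q(t)}$ for all unit vectors $u$ and all $t>0$. For normal errors, one may take $q(t)=t^2/2$.

*A*3. We have $\sigma=O(1)$, and $\kappa=O(n^\rho)$ for some $\rho\ge0$.

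The next three conditions come from He and Kang (2022). Their exponents $\tau_3,\tau_4\ge0$ enter only through
$$\tau_0=\tau_3+\tau_4,\qquad b_n=n^{1-\tau_0-\gamma+\nu}.$$
The natural reading is $\rho=\tau_0$, but we assume no relation between $\rho$ and $\tau_0$.

*A*4. There are $c_7>0$ and $\gamma\ge0$ with $\|d\|_\infty\le c_7n^\gamma/p$.

*A*5. There are $\nu>0$ and $c,c_8>1$ with
$$\max_i\sum_{j=1}^p|\lambda_{ij}|=O(n^\nu),\qquad p>cn^{1+\nu},\qquad \beta_{\min}\ge c_8b_n/p.$$

*A*6. There are $\xi_1\in(0,1)$, $\xi_2\in(0,1/2)$ and $\tilde C>0$ such that $\log p=o[\min\{n^{1-\xi_1}/\log n,\ q(t_n)\}]$, where $t_n=\tilde Cn^{1/2-\xi_2}/\sqrt{\log n}$. The threshold $\alpha_n$ satisfies
$$\frac{\sqrt p\,\alpha_n}{b_n}\to0,\qquad \frac{\sqrt{p\log n}\,\alpha_n}{b_n}\to\infty. \tag{2.2}$$

The published A5 implies ours. It bounds the diagonal of $\Lambda$ by $O(n^\nu)$ and the absolute off-diagonal row sums by $O(n^{\nu-2\tau_0-2\gamma}/\sqrt{\log n})$. It also requires, for the entries $\bar\lambda_{iu}$ of $\Lambda^{1/2}$ and $i\ne j$, that
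$$\sum_u\sum_{v\ne u}|\bar\lambda_{iu}\bar\lambda_{jv}|=O(n^\nu),\qquad \sum_u|\bar\lambda_{iu}\bar\lambda_{ju}|=O\Big(\frac{b_nn^{-\gamma}}{\sqrt{\log n}}\Big).$$
We use neither of these last two bounds.

All our results follow from one finite-sample inequality.

**Proposition 1.** *Assume A1 and A2, and let $\eta=\min(1,\,9c_1^2\kappa n/p)$. For every $t>0$, with probability at least $1-e^{-C_1n}-(p+1)3^{-n}-pe^{1-q(t)}$,*
$$\|\hat\beta-\beta\|_\infty\le\|\Lambda d\|_\infty+\eta\|\Lambda\|\|d\|+\sigma t\sqrt{c_1\kappa\eta/p}. \tag{2.3}$$

To compare (2.3) with $\alpha_n$, the exponents must be restricted. The main text of He and Kang (2022) states no restriction, so we add one.

*A*7. With $m=\max(\nu-\rho,0)$,
$$\tau_0+2\gamma<1+\min\{m,(1+\nu)/2\},\qquad \rho+2\tau_0+2\gamma\le1+m+2\nu+2\xi_2.$$

Condition A7 holds for all $\nu$, $\xi_1$ and $\xi_2$ if $\rho+2\tau_0+2\gamma<1$. A restriction of this kind is already implicit in Theorem 2 of Wang and Leng (2016), whose dimension condition forces the exponent of $\mathrm{cond}(\Sigma)$ below $1/5$.

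**Theorem 1** (Screening Consistency)**.** *Assume A1–A7, and let $C=\min(C_1,1)$. If $\liminf\beta_{\min}/\alpha_n>1$, then for all large $n$,*
$$P\Big(\min_{j\in\mathcal M_0}|\hat\beta_j|>\alpha_n>\max_{j\notin\mathcal M_0}|\hat\beta_j|\Big)\ge1-2e^{-Cn}-\exp\Big\{1-\frac12q\Big(\frac{\tilde Cn^{1/2-\xi_2}}{\sqrt{\log n}}\Big)\Big\}. \tag{2.4}$$
*If $\limsup\beta_{\min}/\alpha_n<1$, then this probability tends to zero.*

Because $e^{-Cn}\le\exp\{-Cn^{1-\xi_1}/(2\log n)\}$ for $n\ge2$, inequality (2.4) implies the conclusion of Theorem 1 of He and Kang (2022). The second assertion shows that the threshold must indeed lie below the signal.

### 2.4. Choice of thresholding parameters

Condition A5 permits signals of order $b_n/p$, whereas (2.2) places the threshold near $b_n/\sqrt p$. Theorem 1 resolves this mismatch by keeping the printed threshold. One can instead keep the printed signal strength and replace $\sqrt p$ by $p$ in the threshold.

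**Theorem 2** (Screening Consistency at the Printed Signal Strength)**.** *Assume A1–A6, with (2.2) replaced by $p\alpha_n/b_n\to0$ and $p\alpha_n\sqrt{\log n}/b_n\to\infty$. If*
$$\tau_0+2\gamma<1,\qquad \rho+\tau_0+2\gamma<\frac{1+\nu}2,\qquad \rho+\tau_0+\gamma\le\nu+\xi_2, \tag{2.5}$$
*then (2.4) holds for all large $n$.*

## 3. Necessity of the Corrections

In both examples, the rows of $X$ are normal, the errors are standard normal, and $\theta$ is constant. We take $\rho=\tau_0=0$, any $\nu>0$, $p=\lceil2n^{1+\nu}\rceil$, and any $\alpha_n$ satisfying (2.2). Conditions A1–A6 hold in both, including the full published A5. The details are in Section S3.

**Example 1** (Threshold above the signal)**.** Let $\Sigma=\Lambda=I_p$, $\mu=\beta=e_1$ and $\gamma=0$. Then A7 holds and $\beta_{\min}=1$, while (2.2) forces $\alpha_n\to\infty$. By Theorem 1, the probability in (2.4) tends to zero. The printed statement therefore fails even with independent predictors and an exactly correct prior mean. This example also satisfies all of A1–A3 of Wang and Leng (2016).

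**Example 2** (Unrestricted exponents)**.** Let $u=(0,1,\ldots,1)^{\rm T}/\sqrt{p-1}$ and
$$\Sigma=I_p+\tfrac12(e_1u^{\rm T}+ue_1^{\rm T}),\qquad \Lambda=n^\nu I_p,\qquad \mu=\beta+\frac{n^{\nu+\gamma}}p(1,-1,\ldots,-1)^{\rm T}.$$
Here $\beta$ is any vector satisfying A5 with $\beta_1=0$. If A7 fails, then $P(|\hat\beta_1|>\alpha_n)\ge1/2-o(1)$, however strong the active coefficients are.

Thus, for $\rho=\tau_0=0$, Condition A7 is exactly the range of exponents in which Theorem 1 is true. We do not claim that it is sharp for other values of $\rho$ and $\tau_0$.

## 4. Discussion

Under the conditions above, PMS separates the predictors because it estimates every coefficient with error $o(\alpha_n)$. No lower bound on a random projection is needed, and neither is sparsity of $\beta$. The ridge parameter needs no separate treatment, since increasing it only decreases $\Omega$.

When $\rho+2\tau_0+2\gamma<1$, the proof of Theorem 1 works with $\eta$ replaced by one. Lemma 1 below and spherical symmetry can then be omitted altogether. We have not treated the data-dependent prior means of Section 3 of He and Kang (2022).

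## Supplementary Material

### S1. Proof of Proposition 1

The following lemma is a standard estimate for a random projection. The reduction by rotational invariance is used by Fan and Lv (2008), and a similar tail bound appears in Dasgupta and Gupta (2003). Its consequence (S.2) is an analogue of the upper bound in Lemma 4 of Wang and Leng (2016), whom we also follow in conditioning on $X$ to handle the noise.

**Lemma 1.** *Under A1, every fixed $u\in\mathbb R^p$ satisfies $P(\mathcal E\cap\{\|Zu\|^2>9c_1n\|u\|^2\})\le3^{-n}$.*

*Proof.* We may assume $\|u\|=1$. Multiplying $Z$ on the right by an orthogonal matrix changes neither its law nor $ZZ^{\rm T}$. The probability is therefore the same for all unit vectors, and we may take $u$ uniform on the sphere and independent of $Z$.

Condition on a value of $Z$ for which $\mathcal E$ holds. Then $\|Zu\|^2\le c_1pB$, where $B$ is the squared length of the projection of $u$ on the row space of $Z$. Since $B\sim\mathrm{Beta}\{n/2,(p-n)/2\}$,
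$$\mathrm E(B^n)=\prod_{k=0}^{n-1}\frac{n+2k}{p+2k}\le\Big(\frac{3n}p\Big)^n.$$
Markov's inequality gives $P(B>9n/p)\le3^{-n}$. ∎

*Proof of Proposition 1.* Let $V=\{e_1,\ldots,e_p,d\}$, and apply Lemma 1 to $\Sigma^{1/2}\Lambda v$ for each $v\in V$. With probability at least $1-e^{-C_1n}-(p+1)3^{-n}$, the event $\mathcal E$ holds and
$$\|X\Lambda v\|^2\le9c_1n\|\Sigma\|\|\Lambda\|^2\|v\|^2\qquad(v\in V).$$
Fix such an $X$. Since $X\Lambda X^{\rm T}\succeq\lambda_{\min}(\Lambda)\lambda_{\min}(\Sigma)ZZ^{\rm T}$ and $\theta\ge0$,
$$\|\Omega\|\le\frac{c_1\kappa}{p\|\Lambda\|\|\Sigma\|}. \tag{S.1}$$
Hence $v^{\rm T}Gv\le\|\Omega\|\|X\Lambda v\|^2\le(9c_1^2\kappa n/p)\|\Lambda\|\|v\|^2$ for $v\in V$.

We also have $G\preceq\Lambda$. Indeed, the nonzero eigenvalues of $\Lambda^{-1/2}G\Lambda^{-1/2}$ are $s^2/(s^2+\theta)$, where $s$ runs over the nonzero singular values of $X\Lambda^{1/2}$. Together, the two bounds give
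$$v^{\rm T}Gv\le\eta\|\Lambda\|\|v\|^2\qquad(v\in V). \tag{S.2}$$

This controls both random terms of (2.1). As $G$ is positive semidefinite, the Cauchy–Schwarz inequality yields
$$|e_j^{\rm T}Gd|\le(e_j^{\rm T}Ge_j)^{1/2}(d^{\rm T}Gd)^{1/2}\le\eta\|\Lambda\|\|d\|.$$
The $j$th entry of the noise term is $w_j^{\rm T}\epsilon$, where $w_j=\Omega X\Lambda e_j$. By $\Omega^2\preceq\|\Omega\|\Omega$, (S.1), (S.2) and $\|\Sigma\|\ge1$,
$$\|w_j\|^2\le\|\Omega\|\,e_j^{\rm T}Ge_j\le c_1\kappa\eta/p.$$
By A2 and a union bound, $\max_j|w_j^{\rm T}\epsilon|\le\sigma t\sqrt{c_1\kappa\eta/p}$ with conditional probability at least $1-pe^{1-q(t)}$. Substituting these bounds in (2.1) proves (2.3). ∎

### S2. Proofs of Theorems 1 and 2

Take $t=t_n$ in Proposition 1. For large $n$, A6 gives $(p+1)3^{-n}\le e^{-n}$ and $\log p\le q(t_n)/2$. So (2.3) holds on an event whose probability is at least the right side of (2.4), which tends to one. We work on this event, and all implied constants below are nonrandom.

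The operator norm of a symmetric matrix is at most its largest absolute row sum. Conditions A4 and A5 therefore give
$$\|\Lambda d\|_\infty=O(n^{\nu+\gamma}/p),\qquad \|\Lambda\|\|d\|=O(n^{\nu+\gamma}/\sqrt p).$$
Write $\Delta=\|\hat\beta-\beta\|_\infty$. By (2.3) and A3,
$$\frac{\Delta\sqrt{p\log n}}{b_n}=O\Big\{(p^{-1/2}+\eta)\,n^{\tau_0+2\gamma-1}\sqrt{\log n}+\sqrt\eta\;n^{\rho/2+\tau_0+\gamma-\nu-\xi_2-1/2}\Big\}. \tag{S.3}$$

*Proof of Theorem 1.* Since $p>n^{1+\nu}$, we have $p^{-1/2}\le n^{-(1+\nu)/2}$ and $\eta=O(n^{-m})$. By A7, the right side of (S.3) is $O(1)$, so (2.2) gives $\Delta=o(\alpha_n)$. Both assertions now follow from
$$\max_{j\notin\mathcal M_0}|\hat\beta_j|\le\Delta,\qquad \Big|\min_{j\in\mathcal M_0}|\hat\beta_j|-\beta_{\min}\Big|\le\Delta. \tag{S.4}$$
∎

*Proof of Theorem 2.* Multiply (S.3) by $\sqrt p$, and use $\eta=O(n^{1+\rho}/p)$ and $p>n^{1+\nu}$. This gives
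$$\frac{\Delta p\sqrt{\log n}}{b_n}=O\Big\{\big(n^{\tau_0+2\gamma-1}+n^{\rho+\tau_0+2\gamma-(1+\nu)/2}\big)\sqrt{\log n}+n^{\rho+\tau_0+\gamma-\nu-\xi_2}\Big\},$$
which is $O(1)$ by (2.5). Hence $\Delta=o(\alpha_n)$. Also $\beta_{\min}/\alpha_n\ge c_8b_n/(p\alpha_n)\to\infty$, and (S.4) completes the proof. ∎

### S3. Verification of the examples

This section is not needed for Theorems 1 and 2. We use Corollary 5.35 of Vershynin (2012): with probability at least $1-2e^{-t^2/2}$, the $n$ singular values of an $n\times p$ standard normal matrix, $n\le p$, lie within $\sqrt n+t$ of $\sqrt p$. Since $n/p\to0$, taking $t=\sqrt n$ gives A1 for large $n$, and shows that $\|ZZ^{\rm T}/p-I_n\|=o_p(1)$.

Conditions A2, A4 and A6 are immediate. In both examples, $\Sigma$ has unit diagonal and eigenvalues in $[1/2,3/2]$, and $\Lambda$ is a scalar matrix with diagonal at most $n^\nu$. This gives A3 and all the published conditions on $\Lambda$. The dimension condition in A5 holds with $c=3/2$, and the signal condition in Example 1 holds with $c_8=2$.

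It remains to prove the claim in Example 2. There $\|XX^{\rm T}-ZZ^{\rm T}\|\le\|Ze_1\|\|Zu\|=O_p(n)$, so $\|pn^\nu\Omega-I_n\|=o_p(1)$. By the law of large numbers, $\|Xe_1\|^2/n$ and $\|Xu\|^2/n$ tend to one in probability, and $(Xe_1)^{\rm T}Xu/n$ tends to $1/2$. Since $\Lambda d=n^{\nu+\gamma}(e_1-\sqrt{p-1}\,u)/p$, identity (2.1) gives
$$\mathrm E(\hat\beta_1\mid X)=\{1+o_p(1)\}\frac{n^{\nu+\gamma}}p\Big(1+\frac n{2\sqrt p}\Big).$$
The ratio of this quantity to $b_n/\sqrt p$ has exact order $n^{2\gamma-1-\min\{\nu,(1+\nu)/2\}}$ in probability.

When $\rho=\tau_0=0$, we have $m=\nu$, and the first inequality of A7 implies the second. If A7 fails, the exponent above is therefore nonnegative. By (2.2), $\mathrm E(\hat\beta_1\mid X)>\alpha_n$ with probability tending to one. Given $X$, the statistic $\hat\beta_1$ is symmetric about its mean, so $P(\hat\beta_1>\alpha_n)\ge1/2-o(1)$. ∎

## References

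Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association* **111**, 1266–1277.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* **22**, 60–65.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

He, J. and Kang, J. (2022). Prior knowledge guided ultra-high dimensional variable screening with application to neuroimaging data. *Statistica Sinica* **32**, 2095–2117.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* (Edited by Y. C. Eldar and G. Kutyniok), 210–268. Cambridge University Press.

Wang, R., Nguyen, A., Dutta, S. and Roy, V. (2025). Ridge partial correlation screening for ultrahigh-dimensional data. arXiv:2504.19393.

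Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society: Series B* **78**, 589–611.

Wang, X., Leng, C. and Dunson, D. B. (2015). On the consistency theory of high dimensional variable screening. *Advances in Neural Information Processing Systems* **28**.

Zhang, N., Jiang, W. and Lan, Y. (2019). Conditional variable screening via ordinary least squares projection. arXiv:1910.11291.
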